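\documentclass[conference,a4paper,10pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{cite}
\usepackage[capitalize]{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\RL}{\mathcal{R}_{\mathrm{L}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\epsilon}
\newcommand{\define}{\triangleq}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\begin{document}

\title{Too Close to Reveal, Unless One May Talk:\\ Local Redaction with Public Discussion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A local redaction mechanism that protects one record of a binary Markov chain must erase every record whose two pointwise-influences both exceed the privacy budget $\eps$. We show that this is no longer true if the users may first talk in front of the analyst, although the entire conversation counts against the budget. A record whose smaller pointwise-influence is $i>\eps$ can be released with probability $\exp(-i\coth(\eps/2))$. For two speakers, we find the exact optimal probability of releasing each value. For any number of speakers and rounds, we prove that the exponent is optimal as $i/\eps\to\infty$, uniformly over all positively correlated stationary chains. This also determines the optimal number of redactions up to a constant multiple of the relaxation time.
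\end{abstract}

\section{Introduction}

We consider $n$ users with correlated binary records, one of whom opts out of sharing. Each of the others either hands their record to an analyst or redacts it. Ma{\ss}ny, Bitar, Ye, and El Rouayheb~\cite{massny2025} studied this problem for Markov chains and local mechanisms, in which every user decides by looking only at their own record. They divide the chain into three regions according to the pointwise-influence, i.e., the evidence that a value carries about the private record. In the innermost \emph{large-leakage region}, both values of a record carry more evidence than the budget $\eps$ permits, and no local mechanism ever releases the record. We ask: \emph{can such a record be released if the users may first talk to each other in public?}

One would expect the answer to be no. The users share no secret, everything they say is charged to the same budget, and the analyst is free to ignore the conversation. Nevertheless, the answer is yes, because evidence can cancel. The owner of the record gives a weak hint about its value, and a second user gives a weak hint that points in the opposite direction. When this is repeated, the analyst becomes certain about the record while their belief about the private record hardly moves. Each hint can come out the wrong way, in which case the budget is used up and the conversation ends. We determine how likely such a conversation can be to succeed.

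Our motivation is that a public board is the least that distributed users can be given. It requires no trusted party, private channel, or key, and the analyst can host it. It is therefore natural to ask which limits of local redaction come from the data being distributed, and which only from the users answering simultaneously.

\subsection{Related Work}

Our privacy requirement is an instance of pufferfish, or inferential, privacy~\cite{kifer2014,ghosh2017,song2017}. The closest works are~\cite{massny2025} and its sequel~\cite{massny2026}, which characterizes the optimal local redaction mechanism through a Markov decision process. That mechanism also redacts the whole large-leakage region. At the other extreme, a curator who knows the private record can achieve perfect privacy with a bounded expected number of redactions~\cite{ye2022,ye2026}. To our knowledge, redaction with public discussion has not been studied.

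Interaction has been studied in other privacy problems. Under ordinary local differential privacy, it can reduce sample complexity~\cite{joseph2019}, but it does not help in computing functions of the users' bits~\cite{kairouz2015}. That notion constrains each user's evidence separately, so there is nothing to cancel. Moraffah and Sankar~\cite{moraffah2017} study two interacting agents under an average, mutual-information leakage. Closest in spirit is the work of Antic, Chakraborty, and Harbaugh~\cite{antic}, in which two players talk back and forth to reach a decision while keeping an observer from objecting to it.

Our methods have the following sources. Describing a conversation by separately concave functions is due to Aumann and Hart~\cite{aumann1986} and, in source coding, to Ma and Ishwar~\cite{ma2013}. Burkholder~\cite{burkholder1984} used such functions to prove a sharp exponential tail bound for transforms of bounded martingales; see also~\cite{osekowski2012}. Our two-speaker result is a likelihood-ratio version of his one-parameter zigzag problem, and our mechanism follows his extremal martingale. The main new difficulty is the converse for many speakers, who can change the correlation that the analyst sees.

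\subsection{Contributions}

We consider stationary binary Markov chains with positive correlation. Our contributions are:
\begin{itemize}
\item we give Push-Pull (PP) mechanisms, which release records of the large-leakage region, and we show that they approach the exact two-speaker optimum,
\item we prove that more speakers cannot improve the leading order of the exponent with which a record is released,
\item we determine the optimal number of redactions up to the order of the relaxation time, and we show that discussion can save that order over the optimal local mechanism of~\cite{massny2026}.
\end{itemize}

\section{Problem Setting}

\paragraph*{Notation}
We write $[n]\define\{1,\dots,n\}$ and $\bar x\define1-x$. Logarithms are natural. The letter $K$ denotes an absolute constant that may change between occurrences. For a budget $\eps>0$, let
\[
E\define e^{\eps},\qquad \kappa\define\coth(\eps/2)=\frac{E+1}{E-1}.
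\]
Note that $\kappa>1$ and $2\le\kappa\eps\le2+\eps^2/6$.

\paragraph*{Problem setting}
User $t\in[n]$ holds $X_t\in\{0,1\}$, and user $p$ requires privacy. The records form a stationary Markov chain with transition probabilities $P_{01}=\alpha$ and $P_{10}=\beta$, where
\[
0<\alpha\le\beta,\qquad \lambda\define1-\alpha-\beta>0 .
\]
The chain is reversible, its marginal is $(\pi_0,\pi_1)=(\beta,\alpha)/(\alpha+\beta)$, and its relaxation time is $1/(\alpha+\beta)$.

\paragraph*{Definitions}
The pointwise-influence~\cite{massny2025} of the value $x$ at distance $d\ge1$ from $p$ is $i_x(d)\define\log((P^d)_{xx}/(P^d)_{\bar xx})$. Explicitly,
\begin{equation}\label{eq:infl}
i_0(d)=\log\frac{1+\frac\alpha\beta\lambda^d}{1-\lambda^d}
\;\le\;
i_1(d)=\log\frac{1+\frac\beta\alpha\lambda^d}{1-\lambda^d}.
\end{equation}
With $i_x(0)\define\infty$, the large-leakage region is
\[
\RL\define\{t\in[n]\colon i_0(|t-p|)>\eps\}.
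\]

\begin{definition}[Discussion mechanism]
A discussion mechanism consists of finitely many turns. In each turn, the content of a public board determines a user, who appends a symbol from a finite alphabet. The distribution of this symbol depends only on the board and on that user's record.\footnote{Letting users remember their private coins adds nothing, since a user can resample these coins given their record and the board.} In the last $n$ turns, each user $t$ writes $Y_t\in\{X_t,\perp\}$. A user who only ever writes $\perp$ is called \emph{silent}.
\end{definition}

\begin{definition}[Privacy]
A discussion mechanism with final board $\Pi$ is $\eps$-private if, for all $\tau$ and $x$,
\[
\Pr(\Pi=\tau\mid X_p=x)\le e^\eps\Pr(\Pi=\tau\mid X_p=\bar x).
\]
\end{definition}

\begin{definition}[Utility]
The optimal release probability of record $t$ and the optimal number of redactions are
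\[
\rho_t\define\sup\Pr(Y_t=X_t),\quad
N^\star\define\inf\sum_{t=1}^n\Pr(Y_t=\perp),
\]
both taken over all $\eps$-private discussion mechanisms. The optimal utility in the sense of~\cite{massny2025} is $1-N^\star/n$.
\end{definition}

Local mechanisms are the special case in which the users write only $Y_t$ and do not read the board. For them, $\Pr(Y_t=x\mid\X)$ depends only on $X_t$. Hence, if the event $\{Y_t=x\}$ has positive probability, its log-likelihood ratio is $i_x(|t-p|)$. This is why they must redact all of $\RL$.

\section{Main Results}

Our first result gives the exact optimum when the users between $p$ and $t$ do not take part. In particular, it covers the neighbors of $p$ without any restriction. The mechanism is given in \cref{sec:pp}, and the converse in Appendix~\ref{apx:two}.

\begin{theorem}\label{thm:two}
Let $t\in\RL\setminus\{p\}$, $d=|t-p|$, and $x\in\{0,1\}$. Over all $\eps$-private discussion mechanisms in which the users strictly between $p$ and $t$ are silent,
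\begin{equation}\label{eq:exact}
\sup\Pr(Y_t=x)=\frac{\pi_xE+\pi_{\bar x}}{E+1}\,e^{-\kappa(i_x(d)-\eps)} .
\end{equation}
The supremum is approached with only $p$ and $t$ speaking. If $x=0$ and $1<p<n$, it is also approached with $p$ silent.
\end{theorem}

The users in between can matter a great deal. For the rare value $x=1$, they can reduce the exponent in \eqref{eq:exact} by a constant factor, see \cref{rmk:helper}. Our main result is that they cannot bring it below that of the common value.

\begin{theorem}\label{thm:main}
Let $t\in\RL\setminus\{p\}$ and $i=i_0(|t-p|)$. Then
\[
e^{-\kappa i}\le\rho_t\le\exp\Big(-\kappa i\,\big(1-K(\eps/i)^{1/4}\big)\Big),
\]
where $K$ does not depend on $\alpha,\beta,\eps,n,p$, or $t$.
\end{theorem}

The proof is in Appendix~\ref{apx:main}. For a fixed chain and any $t\neq p$, the theorem gives
\[
\lim_{\eps\to0}\frac\eps2\log\frac1{\rho_t}=i_0(|t-p|).
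\]
Thus, the pointwise-influence, which is a threshold for local mechanisms, becomes an exponent under discussion. For the total number of redactions, we obtain the following result, proved in Appendix~\ref{apx:total}.

\begin{theorem}\label{thm:total}
For all parameters,
\[
|\RL|-\frac{K}{\alpha+\beta}\le N^\star\le|\RL|+\frac{14}{\alpha+\beta}.
\]
Moreover, there is an absolute constant $c>0$ such that $N^\star\le|\RL|-c/(\alpha+\beta)$ whenever $\alpha=\beta\le c$, $p=1$, $\eps\le1$, and $\RL\neq[n]$.
\end{theorem}

\begin{corollary}
Discussion has positive utility for all $n\ge2$ and $\eps>0$, whereas the optimal local mechanism has utility zero if $\RL=[n]$. In the symmetric setting of \cref{thm:total}, discussion saves at least $c/(\alpha+\beta)$ redactions over the optimal local mechanism, however long the chain is.
\end{corollary}
\begin{proof}
For positivity, apply \cref{thm:two} to a neighbor of $p$, decreasing $\eps$ if necessary. The other claims hold because local mechanisms redact all of $\RL$.
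\end{proof}

\begin{example}[Motivating Example]
Take the chain from the example in~\cite{massny2025}, with $n=2$, $p=1$, $\alpha=1/4$, and $\beta=1/2$, but lower the budget to $\eps=\log(4/3)$. The influences are $\log(3/2)$ and $\log2$, so a local mechanism releases nothing.

Now let user~1 write ``go'' with probability $2/3$ if $X_1=0$ and with probability $3/4$ if $X_1=1$, and ``stop'' otherwise. After ``go'', user~2 releases a zero with probability $10/21$. Everything else is redacted. \Cref{tab:ex} shows that this is $\eps$-private. The record $X_2$ is released with probability $55/252\approx0.218$. By \cref{thm:two}, the optimal probability of releasing a zero is $\frac{11}{21}(8/9)^7\approx0.230$.
\end{example}

\begin{table}[h]
\caption{Probabilities of the final boards in the example.}
\label{tab:ex}
\centering
\begin{tabular}{r|ccc}
 & given $X_1=0$ & given $X_1=1$ & ratio\\ \hline
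stop & $1/3$ & $1/4$ & $4/3$\\
go, $Y_2=0$ & $5/21$ & $5/28$ & $4/3$\\
go, $Y_2=\perp$ & $3/7$ & $4/7$ & $3/4$
\end{tabular}
\end{table}

\section{Push-Pull Mechanisms}\label{sec:pp}

In any discussion mechanism, the probability that the board reaches a content $\tau$ given $\X=\x$ is a product $\prod_rw_r(x_r)$. The \emph{weight} $w_r\in\mathbb{R}_{\ge0}^2$ collects the probabilities of the symbols that user $r$ has written. Initially, all weights equal $(1,1)$. A turn of user $r$ splits $w_r$ into a sum of nonnegative vectors $w_r^{(k)}$, one per symbol. Conversely, every such split is realized by writing $k$ with probability $w_r^{(k)}(X_r)/w_r(X_r)$. Define
\[
u_x\define\mathbb{E}\Big[\prod_rw_r(X_r)\Bigm|X_p=x\Big],\qquad z\define\log\frac{u_0}{u_1}.
\]
The vector $(u_0,u_1)$ is additive under splits. Hence, a mechanism is $\eps$-private if and only if $|z|\le\eps$ on every reachable board. By the same additivity, if a turn moves $z$ to one of two values $z'$ and $z''$, then $z'$ occurs, given $X_p=1$, with probability
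\begin{equation}\label{eq:split}
\frac{e^z-e^{z''}}{e^{z'}-e^{z''}}.
\end{equation}

\subsection{Mechanism design}

We describe the release of $x=0$ and write $i=i_0(d)$. For $x=1$, exchange the two labels. If only $p$ and $t$ speak, then $z=a+b$, where
\begin{equation}\label{eq:ab}
a\define\log\frac{w_p(0)}{w_p(1)},\qquad b\define\log\frac{(P^dw_t)(0)}{(P^dw_t)(1)}.
\end{equation}
User $t$ can move $b$ to one of any two prescribed values $b_-<b<b_+$ in $[-i_1(d),i]$. Indeed, $P^dw_t$ is a sum of two vectors with log-ratios $b_\pm$. Both lie in the cone spanned by the columns of the invertible matrix $P^d$, so they come from a split of $w_t$. The value $b=i$ means that $w_t(1)=0$, i.e., the board shows that $X_t=0$. In the same way, user $p$ can move $a$ within $\mathbb{R}$.

Choose an integer $m$ with $h\define(i-\eps)/m<\eps$. The PP mechanism, shown in \cref{fig:pp}, repeats two turns $m$ times.
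\begin{itemize}
\item \emph{Push:} user $t$ moves $z$ from $0$ to $h$ or to $-\eps$.
\item \emph{Pull:} user $p$ moves $z$ from $h$ to $0$ or to $\eps$.
\end{itemize}
If $|z|=\eps$ occurs, the conversation ends and all records are redacted. Otherwise, we arrive at $z=0$ and $b=i-\eps$. User $t$ then moves $z$ to $\pm\eps$, and writes $Y_t=0$ if the outcome is $+\eps$. All other outputs are $\perp$.

All moves are feasible, since $b$ stays in $[-\eps,i]$ and both influences exceed $\eps$. Furthermore, $a$ stays in $[\eps-i,\eps]$. For $x=0$, this interval is contained in $[-i_1(1),i_0(1)]$. Hence, if $1<p<n$, the neighbor of $p$ on the side opposite to $t$ can pull instead. Its evidence also adds to $b$, because the two sides are independent given $X_p$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.4cm,y=1.05cm,font=\small]
\draw (-1.2,1) node[left]{$z=\eps$} -- (3.4,1);
\draw (-1.2,-1) node[left]{$z=-\eps$} -- (3.4,-1);
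\draw[gray,->] (-1.2,0) -- (3.4,0) node[right,black]{$b$};
\foreach \s in {0,0.5,1,1.5}{
 \draw[very thick] (\s,0) -- ++(0.5,0.5) -- ++(0,-0.5);
 \draw[dashed,->] (\s,0) -- ++(-1,-1);
 \draw[dashed,->] (\s+0.5,0.5) -- ++(0,0.5);}
\draw[dashed,->] (2,0) -- (1,-1);
\draw[very thick,->] (2,0) -- (3,1) node[above]{$b=i$};
\fill (0,0) circle (2pt) node[above left]{start};
\end{tikzpicture}
\caption{A PP mechanism with $m=4$. Along the solid path, the evidence $b$ of user $t$ grows to its pointwise-influence $i=3\eps$, while the total evidence $z$ stays within the budget. Dashed moves end the conversation.}
\label{fig:pp}
\end{figure}

\subsection{Privacy and utility}

Every board has $|z|\le\eps$, and the outputs are functions of the preceding board. Thus, the mechanism is $\eps$-private. By \eqref{eq:split},
\[
\Pr(Y_t=0\mid X_p=1)=\frac1{E+1}\Big(\frac{E-e^h}{Ee^h-1}\Big)^{m}.
\]
The logarithm of the term in parentheses is $-\kappa h+O(h^2)$, so this probability tends to $e^{-\kappa(i-\eps)}/(E+1)$ as $m\to\infty$. The release happens at $z=\eps$, so it is $E$ times as likely given $X_p=0$. This proves achievability in \cref{thm:two}. Since $\pi_0\ge1/2$ and $\kappa\eps\ge2$, the limiting release probability is at least $\frac{e^2}2e^{-\kappa i}$. Hence, a finite $m$ attains the lower bound in \cref{thm:main}.

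\begin{remark}[Helpers]\label{rmk:helper}
Let $t=p+d$ with $d\geq 2$. Run the PP mechanism for $x=1$ between users $t-1$ and $t$, treating $X_{t-1}$ as private with a small budget $\eps'$. The leakage about $X_p$ is then $(1+o(1))\lambda^{d-1}\eps'$. Hence, as $\eps\to0$, the influence $i_1(d)$ in the exponent of \eqref{eq:exact} is replaced by $\lambda^{d-1}i_1(1)$. For $\alpha=0.01$, $\beta=0.8$, and $d=2$, this replaces $1.39$ by $0.57$. So \cref{thm:main} cannot be proved by showing that the users in between are useless.
\end{remark}

\section{Discussion and Conclusion}

Public discussion changes the role of both inner regions of~\cite{massny2025}. The medium region, where $i_0\le\eps<i_1$, grows without bound as $\alpha\to0$ with $\beta$ fixed, yet it does not appear in \cref{thm:total}. The large-leakage region is no longer closed: a record is released with constant probability as long as $\kappa i$ is bounded, and this does not require the private user to speak if they have two neighbors.

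On the other hand, discussion does not replace a curator. At distance $d$, a curator releases a record with probability $1-\lambda^d$ even for $\eps=0$~\cite{ye2026}. By \cref{thm:main}, the probability under discussion vanishes exponentially in $1/\eps$. For a fixed long chain, the number of redactions therefore still grows as $\log(1/\eps)$.

Several questions remain. For $|t-p|\ge2$ and unrestricted speakers, we have determined only the leading order of the exponent, and we do not know whether \eqref{eq:exact} remains exact for $x=0$. We have not optimized the constants, and the $c$ that our proof gives is very small. Negative correlation and larger alphabets are also open.

\appendix

\subsection{Tools for the converses}\label{apx:tools}

By reversibility, we can re-index so that $p=0$ and $t=d>0$. We merge the users outside of $[0,d]$ into the endpoints. That is, we replace $w_0(x)$ by $\mathbb{E}[\prod_{r\le0}w_r(X_r)\mid X_0=x]$, and $w_d(x)$ by $\mathbb{E}[\prod_{r\ge d}w_r(X_r)\mid X_d=x]$. These expressions are linear in each original weight. Thus, every turn still splits one of $w_0,\dots,w_d$ into a sum. On a final board with $Y_d=x$, we have $w_d(\bar x)=0$.

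Call $w=(w_0,\dots,w_d)$ \emph{admissible} if $u_0,u_1>0$ and $|z|\le\eps$. A \emph{line of user $r$} is the segment of admissible $w$ obtained by varying only $w_r$, subject to $u_1=1$. On a line, $\xi\define e^z=u_0$ is an affine function.

\begin{lemma}\label{lem:pot}
Let $F\ge0$ be defined on admissible weights and be homogeneous of degree one in each $w_r$. Suppose that $F$ is concave on all lines of the users who are not silent. Then, for an $\eps$-private mechanism, the sum of $F$ over the reachable final boards is at most its value on the empty board.
\end{lemma}
\begin{proof}
Homogeneity and concavity make $F$ superadditive in $w_r$. So no turn increases the sum.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $g\le g_0$ be continuous functions on an interval. If $g_0$ is concave, and $g$ is concave near every point where $g<g_0$, then $g$ is concave.
\end{lemma}
\begin{proof}
Otherwise, there is a chord $\ell$ of $g$ such that $g-\ell$ has a negative minimum between the endpoints of the chord. At the leftmost minimizer, $g<\ell\le g_0$. So $g-\ell$ is concave near an interior minimum and hence constant near it, a contradiction.
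\end{proof}

\begin{lemma}\label{lem:chi}
The function
\[
\chi(\xi)\define\frac1{E-1}\begin{cases}(E\xi-1)\xi^{-\kappa}&0<\xi\le1,\\ E-\xi&\xi\ge1,\end{cases}
\]
is twice continuously differentiable, and both $\chi(\xi)$ and $\xi^\kappa\chi(\xi)$ are concave.
\end{lemma}
\begin{proof}
We use $E(\kappa-1)=\kappa+1$. At $\xi=1$, both pieces have value $1$ and slope $-1/(E-1)$. Furthermore,
\begin{align*}
(E-1)\chi''&=\kappa(\kappa+1)\xi^{-\kappa-2}(\xi-1)&&(\xi\le1),\\
(E-1)(\xi^\kappa\chi)''&=\kappa(\kappa+1)\xi^{\kappa-2}(1-\xi)&&(\xi\ge1).
\end{align*}
Each of the two functions is affine on the remaining piece.
\end{proof}

\subsection{Converse of \cref{thm:two}}\label{apx:two}

We treat $x=0$. The argument does not use $\alpha\le\beta$, so $x=1$ follows by exchanging labels. Take $a$ and $b$ from \eqref{eq:ab} for the merged weights, and let $\phi\define i_0(d)-b\ge0$. Lines of user $0$ keep $\phi$ fixed, and lines of user $d$ keep $z+\phi$ fixed. For $|z|\le\eps$, define $V(z,0)\define1$ and, for $\phi>0$,
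\[
V\define\begin{cases}
\dfrac{E\xi-1}{E\xi e^{\phi}-1}&\phi\le\eps-z,\\[2ex]
\dfrac{\chi(\xi)}{E+1}\,e^{-\kappa(\phi-\eps)}&\phi\ge\max\{\eps,\eps-z\},\\[2ex]
\dfrac{E-\xi}{E^2-1}\cdot\dfrac{E^2e^{-\phi}-1}{E-Ee^{-\phi}}&\eps-z\le\phi\le\eps.
\end{cases}
\]
Call these expressions $V_1,V_2,V_3$. They are nonnegative and agree where their domains meet. We check that $V$ is concave in $\xi$ on both kinds of lines.

\underline{Fixed $\phi$:} For $\phi=0$, $V$ is constant. For $\phi>0$,
\[
V_1=e^{-\phi}\Big(1-\frac{e^\phi-1}{E\xi e^\phi-1}\Big)
\]
is increasing and concave. If $\phi\le\eps$, it is followed by $V_3$, which is affine and decreasing. If $\phi>\eps$, it is followed by $V_2$, which is concave by \cref{lem:chi}. In the latter case, the junction has $z<0$, and both expressions have the form $(E\xi-1)g(\xi)$ near it. Across the junction, $\xi g'/g$ drops from $-E^2/(E^2-1)$ to $-\kappa=-(E+1)^2/(E^2-1)$. So the slope of $V$ does not increase.

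\underline{Fixed $z+\phi$:} If $z+\phi\le\eps$, then $V=V_1$ is affine. Otherwise, let $y\define e^{z+\phi-\eps}>1$. For $\xi\le y$, $V=V_2$ is a positive multiple of $\xi^\kappa\chi(\xi)$ and thus concave. For $y\le\xi\le E$,
\[
V=V_3=\frac{(E-\xi)(E\xi-y)}{(E^2-1)(Ey-\xi)}.
\]
This is an affine function minus $Ey(y-1)/(Ey-\xi)$, so it is concave. Near $\xi=y$, both expressions have the form $(E-\xi)g(\xi)$, and both have $\xi g'/g=\kappa$ at $\xi=y$. So the slopes agree.

Hence, \cref{lem:pot} applies to $F=u_1V$. Boards with $Y_d=0$ have $\phi=0$ and $F=u_1$. Therefore,
\[
\Pr(Y_d=0\mid X_0=1)\le V(0,i_0(d))=\frac{e^{-\kappa(i_0(d)-\eps)}}{E+1}.
\]
By privacy, the probability given $X_0=0$ is at most $E$ times as large. Averaging gives \eqref{eq:exact}. \hfill$\square$

\subsection{Converse of \cref{thm:main}}\label{apx:main}

We first describe the chain as the analyst sees it. We then construct one function $F$ for small budgets and one for large influences. Throughout, $i=i_0(d)$.

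\paragraph*{The conditional chain}
Let $v_d\define w_d$ and $v_j(x)\define w_j(x)(Pv_{j+1})(x)$ for $1\le j<d$. Then $u_x=w_0(x)(Pv_1)(x)$. Given the board, $X_0,\dots,X_d$ is a Markov chain whose $j$-th transition matrix has entries $P_{xy}v_j(y)/(Pv_j)(x)$. Let $\alpha_j$ and $\beta_j$ be its entries at $(0,1)$ and $(1,0)$, and define
\begin{gather*}
\theta_j\define1-\alpha_j-\beta_j,\qquad \eta_j\define\beta_j-\alpha_j,\\
D_j\define\theta_1\cdots\theta_j,\qquad \mu_j\define\log\frac{(Pv_j)(0)}{(Pv_j)(1)},
\end{gather*}
with $D_0=1$. We have $0\le\theta_j<1$ and $|\eta_j|\le1-\theta_j$. Since $\theta_j$ is the determinant of the $j$-th matrix, it vanishes exactly when $w_j$ has a zero entry. In particular, $D_d=0$ whenever $X_d$ is released.

Suppose that $D_d>0$. The quantities $\alpha_j,\beta_j,\mu_j$ are functions of $\log(v_j(0)/v_j(1))$, with derivatives $-\alpha_j(1-\alpha_j)$, $\beta_j(1-\beta_j)$, and $\theta_j$, respectively. Hence, $\theta_j=\theta(\mu_j)$ and $\eta_j=\eta(\mu_j)$ for smooth functions that satisfy
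\begin{equation}\label{eq:ode}
\theta'=-\eta,\qquad \eta'=\frac{1-\theta^2-\eta^2}{2\theta},\qquad\eta''=\eta .
\end{equation}
The third identity follows from the first two.

On a line of user $r\ge1$, the $\mu_j$ with $j>r$ are constant, $\mathrm{d}\mu_j=\theta_j\,\mathrm{d}\mu_{j+1}$ for $j<r$, and $\mathrm{d}z=\mathrm{d}\mu_1$. On a line of user $0$, all $\mu_j$ are constant. Thus, for a function of $(z,\mu_1,\dots,\mu_d)$, the derivative with respect to $z$ on a line of user $r\in\{0,\dots,d\}$ is
\[
\partial_r\define\frac{\partial}{\partial z}+\sum_{j=1}^r\frac1{D_{j-1}}\frac{\partial}{\partial\mu_j}.
\]

\paragraph*{A distance to release}
For $0<\delta\le1$, define $\psi\define\sqrt{\eta^2+\delta^2(1-\theta)^2}$, $\psi_j\define\psi(\mu_j)$, and
\[
H\define\frac1{D_d}+\sum_{j=1}^d\frac{\psi_j}{D_j},\qquad\Phi\define\log\frac{H+1}{H-1}.
\]
For $\delta=0$, $\Phi$ would be the smaller pointwise-influence of the chain obtained by putting each pair $(\alpha_j,\beta_j)$ in increasing order. The parameter $\delta$ makes it smooth. The next lemma holds with constants independent of $d$ and of the chain.

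\begin{lemma}\label{lem:phi}
The function $\Phi$ has the following properties.
\begin{enumerate}
\item[(a)] On the empty board, $\Phi\ge i/(1+\delta)$.
\item[(b)] $\sum_{j=1}^d|\partial\Phi/\partial\mu_j|/D_{j-1}\le1+\delta^2$.
\item[(c)] If $\partial$ is a product of $k\in\{1,2,3\}$ of the operators $\partial_r$, then $|\partial\Phi|\le K(H/\delta)^{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use the telescoping identity
\begin{equation}\label{eq:tele}
\sum_{s=1}^j\frac{1-\theta_s^k}{D_s^k}=\frac1{D_j^k}-1\le\frac{k(1-D_j)}{D_j^k}.
\end{equation}

(a) Initially, $\theta_j=\lambda$ and $\psi_j\le\beta-\alpha+\delta(\alpha+\beta)$. By \eqref{eq:tele} and $2\pi_0\ge1$,
\[
H-1\le(2\pi_0+\delta)(\lambda^{-d}-1)\le\frac{2(1+\delta)}{e^i-1},
\]
where we used $e^i-1=\lambda^d/(\pi_0(1-\lambda^d))$. The claim follows from $\Phi=\log(1+2/(H-1))$ and the concavity of the logarithm.

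(b) Let $c_j\define\psi_j/D_j$ and $S\define\sum_jc_j$. From $\theta'=-\eta$ and $|\eta|\le\psi$, we get
\[
\frac1{D_{j-1}}\Big|\frac{\partial H}{\partial\mu_j}\Big|\le\frac{\theta_j|\psi_j'|}{D_j^2}+c_j\Big(\frac1{D_d}+\sum_{s\ge j}c_s\Big).
\]
The right-hand sides sum to
\begin{equation}\label{eq:sum}
\sum_j\frac{\theta_j|\psi'_j|+\psi_j^2/2}{D_j^2}+\frac S{D_d}+\frac{S^2}2 .
\end{equation}
By \eqref{eq:ode}, $\eta'\ge0$ and $\psi\psi'=\eta(\eta'+\delta^2(1-\theta))$. So $|\psi'|\le\eta'+\delta^2(1-\theta)$, which gives
\[
\theta|\psi'|+\psi^2/2\le(1+\delta^2)(1-\theta^2)/2 .
\]
By \eqref{eq:tele} with $k=2$, the sum \eqref{eq:sum} is at most $(1+\delta^2)(H^2-1)/2$. Finally, $|\mathrm{d}\Phi/\mathrm{d}H|=2/(H^2-1)$.

(c) Let $1\le m\le3$. By \eqref{eq:ode}, $|\theta^{(m)}|\le(1-\theta)\theta^{1-m}$ and $|\eta^{(m)}|\le(1-\theta)\theta^{-m}$. The function $\psi$ is the Euclidean norm of $(\eta,\delta(1-\theta))$, and $\delta(1-\theta)\le\psi\le2(1-\theta)$. The derivatives of order $l\le 3$ of the norm at a vector of length $\psi$ are at most $K\psi^{1-l}$. Hence, the chain rule gives
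\begin{equation}\label{eq:one}
|(\log\theta)^{(m)}|\le K\frac{1-\theta}{\theta^m},\quad
|\psi^{(m)}|\le K\frac{1-\theta}{\delta^{m-1}\theta^m}.
\end{equation}
We claim that, for every product $\partial$ of order $1\le k\le3$,
\begin{align}
|\partial\mu_j|&\le K\theta_jD_j^{-k},\label{eq:mu}\\
|\partial(1/D_j)|&\le K(1-D_j)D_j^{-k-1}.\label{eq:D}
\end{align}
For $k=1$, \eqref{eq:mu} holds because $\partial_r\mu_j$ is $0$ or $1/D_{j-1}=\theta_j/D_j$. Suppose that \eqref{eq:mu} holds up to order $k$. In the chain rule, an $m$-th derivative from \eqref{eq:one} is multiplied by $m$ derivatives of $\mu_j$ whose orders sum to $k$. The powers of $\theta_j$ cancel, so
\begin{equation}\label{eq:two}
|\partial\log\theta_j|\le K\frac{1-\theta_j}{D_j^{k}},\quad
|\partial\psi_j|\le K\frac{1-\theta_j}{\delta^{k-1}D_j^{k}}.
\end{equation}
Summing the first bound with \eqref{eq:tele} yields $|\partial\log D_j|\le K(1-D_j)D_j^{-k}$. The chain rule for $\exp(-\log D_j)$ then gives \eqref{eq:D} up to order $k$. In turn, \eqref{eq:D} for the index $j-1$ gives \eqref{eq:mu} for order $k+1$. This proves the claim.

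The product rule, together with \eqref{eq:D}, \eqref{eq:two}, and \eqref{eq:tele}, now gives
\[
|\partial H|\le K\frac{1-D_d}{\delta^{k-1}D_d^{k+1}}\le K\delta^{1-k}(H-1)H^k,
\]
since $H\ge1/D_d$. The $m$-th derivative of $\Phi$ with respect to $H$ is at most $K/(H(H-1)^m)$ in absolute value. One more application of the chain rule proves (c).
\end{proof}

\begin{proposition}[Small budgets]\label{prop:small}
There is an absolute constant $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $\eps\le\delta^2/2$,
\[
\log(1/\rho_t)\ge(1-K\delta)\kappa i-10/\delta^2 .
\]
\end{proposition}

\begin{proof}
Let $G\define2\Phi-z\,\partial_d\Phi$. Then
\begin{align*}
\partial_rG&=(2\partial_r\Phi-\partial_d\Phi)-z\,\partial_r\partial_d\Phi,\\
\partial_r^2G&=2\partial_r^2\Phi-2\partial_r\partial_d\Phi-z\,\partial_r^2\partial_d\Phi .
\end{align*}
The term in parentheses is a signed sum of the terms in \cref{lem:phi}(b), and so is $\partial_d\Phi$. Both are thus at most $1+\delta^2$ in absolute value. By \cref{lem:phi}(c) and $|z|\le\eps$, there is an absolute constant $K_1\ge1$ such that
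\begin{equation}\label{eq:G}
|\partial_rG|\le1+K_1\delta,\quad\eps|\partial_r^2G|\le K_1\delta\quad\text{if }H\le\delta^2/\eps .
\end{equation}
Set $\delta_0\define1/(6K_1)$ and
\[
s\define\frac{1-\delta}\eps z,\qquad\Gamma\define(1-3K_1\delta)\frac{1-\delta}\eps G .
\]
We use Burkholder's profile $\varphi(s)\define(1-|s|)e^{|s|}$, which satisfies $\varphi'=-se^{|s|}$ and $\varphi''=-(1+|s|)e^{|s|}$. Define
\[
f\define\min\{1,\ \varphi(s)e^{9/\delta^2-\Gamma}\},\qquad F\define\sqrt{u_0u_1}\,f,
\]
with $f\define1$ if $D_d=0$.

Suppose first that $H\ge\delta^2/\eps$, which is at least $2$. Then $\Phi\le4\eps/\delta^2$, so $\Gamma\le8/\delta^2+2$. Also, $\varphi(s)\ge\delta$ and $\delta e^{1/\delta^2-2}\ge1$. Hence, $f=1$. In particular, $f=1$ whenever $D_d$ is small, and $F$ is continuous.

Therefore, \eqref{eq:G} holds wherever $f<1$. Consider a line through such a point, and let dots denote derivatives with respect to $s$. By \eqref{eq:G}, $|\dot\Gamma|\le1-2K_1\delta$ and $|\ddot\Gamma|\le K_1\delta$. Up to a positive factor, $\ddot f$ equals
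\[
\varphi''-2\varphi'\dot\Gamma+\varphi\,(\dot\Gamma^2-\ddot\Gamma)\le\varphi''+2|\varphi'|+\varphi=0 .
\]
On the line, $F=\sqrt\xi f$, and its second derivative in $\xi$ is $\xi^{-3/2}(\partial_r^2f-f/4)\le0$. By \cref{lem:cap} with $g_0=\sqrt\xi$, $F$ is concave on every line.

A final board that releases $X_d$ has $f=1$ and probability at most $e^{\eps/2}\sqrt{u_0u_1}$. By \cref{lem:pot}, $\rho_t\le\exp(\eps/2+9/\delta^2-\Gamma)$, where $\Gamma$ is evaluated on the empty board. There, $G=2\Phi\ge2i/(1+\delta)$ by \cref{lem:phi}(a). Since $2/\eps\ge(1-\delta)\kappa$, the claim follows.
\end{proof}

\begin{proposition}[Large influences]\label{prop:large}
If $i\ge2$, then
\[
\log(1/\rho_t)\ge\kappa(i-2-\log(2i))-\log(4i)-\eps .
\]
\end{proposition}

\begin{proof}
Let $\delta\define1/i$. In this proof, $\tilde E$, $\tilde\kappa$, and $\chi$ are defined with the enlarged budget $\eps/(1-\delta)$. Since $y\coth y$ is increasing, $\tilde\kappa\ge(1-\delta)\kappa$. From $E=\tilde E^{1-\delta}\le(1-\delta)\tilde E+\delta$, we get $\chi(E)\ge\delta$. Also, $\chi(1/E)=E^{\tilde\kappa-1}\chi(E)$. By concavity, $\chi\ge\delta$ on $[1/E,E]$.

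For a board $\tau$, let $A\define\Pr(X_d=1\mid X_0=0,\tau)$ and $B\define\Pr(X_d=0\mid X_0=1,\tau)$. Both are positive, and $A+B=1-D_d$. With $k\define(1-\delta)\tilde\kappa$, define
\begin{gather*}
F_0\define u_0A^k\chi(u_1/u_0),\qquad F_1\define u_1B^k\chi(u_0/u_1),\\
F\define\min\{u_0+u_1,\ C(F_0+F_1)\},
\end{gather*}
where $C\define(1+E)\delta^{-1}(2/\delta)^k$. If $D_d\le1-\delta$, then $\max\{A,B\}\ge\delta/2$, and so $F=u_0+u_1$.

We show that $F_1$ is concave on a line of user $r$ wherever $D_d>1-\delta$. Since $u_1B$ is linear in $w_r$, $B$ is affine in $\xi$. Let $\gamma\define\partial_r\log B$. For $r=0$, we have $\gamma=0$. For $r\ge1$, let $q\define\Pr(X_r=0\mid X_0=1,\tau)$. Then $B=c_0+c_1q$, where $c_0=\Pr(X_d=0\mid X_r=1,\tau)$ and $c_1=D_d/D_r$ are nonnegative and do not depend on $w_r$. With respect to $\log(w_r(0)/w_r(1))$, the derivative of $B$ is $c_1q(1-q)\in[0,B]$, and that of $z$ is $D_r$. Hence, $0\le\gamma\le1/D_r$, and $\sigma\define(1-\delta)\gamma$ lies in $[0,1]$. Differentiating in $\xi$,
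\begin{align*}
\xi^2B^{-k}F_1''&=\xi^2\chi''+2k\gamma\,\xi\chi'+k(k-1)\gamma^2\chi\\
&\le\xi^2\chi''+2\tilde\kappa\sigma\,\xi\chi'+\tilde\kappa(\tilde\kappa-1)\sigma^2\chi .
\end{align*}
The last expression is convex in $\sigma$. By \cref{lem:chi}, it is nonpositive at $\sigma=0$ and at $\sigma=1$. So $F_1$ is concave there. The same holds for $F_0$ by exchanging labels and using homogeneity.

By \cref{lem:cap}, \cref{lem:pot} applies to $F$. On the empty board, $A\le B\le(1-A)^{-1}B=e^{-i}$. Thus, $\rho_t\le2Ce^{-ki}$, which gives
\[
\log(1/\rho_t)\ge k(i-\log(2i))-\log(4i)-\eps .
\]
The claim follows from $k\ge(1-2/i)\kappa$.
\end{proof}

\paragraph*{Combining the bounds}
Let $R\define i/\eps$, and note that $\kappa i\ge2R$. We may assume that $R$ exceeds a large absolute constant, since otherwise the upper bound in \cref{thm:main} is trivial for large $K$. If $\eps\le R^{-1/2}$, we apply \cref{prop:small} with $\delta=2R^{-1/4}$. Otherwise, $i>R^{1/2}$, and \cref{prop:large} gives
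\[
\log(1/\rho_t)\ge\kappa i\Big(1-K\frac{\log i}i-\frac1R\Big).
\]
In both cases, $\log(1/\rho_t)\ge\kappa i(1-KR^{-1/4})$. \hfill$\square$

\subsection{Proof of \cref{thm:total}}\label{apx:total}

We refer to records by their distance from $p$. Let $d_0\ge0$ be the largest integer with $i_0(d_0)>\eps$. By \eqref{eq:infl} and $\alpha\le\beta$, $i_0(d)$ is a convex function of $\lambda^d$ that vanishes at zero. Hence,
\begin{equation}\label{eq:decay}
i_0(d+1)\le\lambda\,i_0(d).
\end{equation}

\paragraph*{Lower bound}
By \cref{thm:main} and $\kappa\ge2/\eps$, a record at distance $1\le d\le d_0$ is released with probability at most $K\eps/i_0(d)$. By \eqref{eq:decay}, this is at most $K\lambda^{d_0-d}$. The private record is never released. Summing over both sides, at most $2K/(1-\lambda)$ records of $\RL$ are released in expectation.

\paragraph*{Upper bound}
Let $T\define d_0+1+\lceil1/(1-\lambda)\rceil$, so that $i_0(T)\le\eps/2$ by \eqref{eq:decay}. Records at distance less than $T$ are redacted. On each side, the remaining users speak in order of increasing distance. Until the first release on that side, each of them redacts a one and releases a zero with probability $q\define(1-\lambda)/2$. After the first release, all further records on that side are released. This window structure is borrowed from~\cite{ye2022,ye2026}, but here nobody needs to know $X_p$.

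For privacy, fix the output of one side. Let $v_j(x)$ be the probability of its part at distances $j,j+1,\dots$, given that the record at distance $j$ is $x$ and that nothing was released before. If a nonnegative vector $v$ satisfies $v(1)\le2v(0)$, then
\begin{equation}\label{eq:ratio}
(P^kv)(1)\le(1+\lambda^k)(P^kv)(0),
\end{equation}
because $(P^kv)(1)-(P^kv)(0)=\lambda^k(v(1)-v(0))$. At the first release, $v_j(1)=0$. If there is none, we start from the vector $(1,1)$ beyond the end of the chain. A redaction has weight $((1+\lambda)/2,1)$. So \eqref{eq:ratio} with $k=1$ and backward induction give $v_T(1)\le2v_T(0)$. By \eqref{eq:ratio} with $k=T$, the contribution of this side to $z$ lies in $[-\log(1+\lambda^T),i_0(T)]$, which is contained in $[-\eps/2,\eps/2]$. The contributions of the two sides add, so the mechanism is $\eps$-private.

For utility, let $N_x$ be the expected number of redactions in such a scan of an infinite chain that starts at a record of value $x$. Then
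\[
N_1=N_0+1/\beta,\qquad N_0=(1-q)(1+N_0+\alpha/\beta).
\]
So $N_0\le4/(1-\lambda)$, and $N_0+\pi_1/\beta\le5/(1-\lambda)$. In addition, at most $2/(1-\lambda)$ records outside of $\RL$ precede the scan on each side. The total is at most $|\RL|+14/(1-\lambda)$.

\paragraph*{Symmetric chains}
Let $\alpha=\beta$ be small, $p=1$, and $\eps\le1$. Now put $T\define d_0+1=|\RL|$. Since $i_0(d)=2\artanh\lambda^d$, we have $\lambda^T\le1/\kappa<0.47$. Define
\[
m\define\Big\lfloor\frac1{4(1-\lambda)}\Big\rfloor,\qquad k\define\lfloor e^{-5}m/2\rfloor .
\]
Then $\lambda^m\ge3/4$, so $y\define\lambda^{T-m}\le4/(3\kappa)<0.63$. It follows that $1\le T-m\le d_0$ and
\[
\kappa\,i_0(T-m)\le2\kappa y/(1-y^2)<5 .
\]
Hence, a PP mechanism releases the record at distance $T-m$ with probability at least $e^{-5}$. When it does, all records beyond it can be released without changing $z$. Call this procedure the \emph{attempt}. It releases at least $2k$ records of $\RL$ in expectation.

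If $n\le T+k$, the attempt alone makes at most $T-k$ redactions in expectation. If $n>T+k$, we first secure the distant records, since a failed attempt uses up the budget. All records at distance at least $T+k$ are released. If the record at distance $T$ equals the one at distance $T+k$, its owner then releases it with probability $2\lambda^k/(1+\lambda^k)$. There are two cases.

With probability $\lambda^k$, this release happens. We then release all records beyond distance $T$ as well. The leakage is $i_0(T)\le\eps$, and there are $T$ redactions.

Otherwise, note that the event ``the record at distance $T+k$ is $x$, and there is no release at distance $T$'' has probability $(1-\lambda^k)/2$, given either value of the record at distance $T$. Thus, conditioning on the board does not change the distribution of the records at distance at most $T$. We can run the attempt with the full budget, and we make at most $T+k-2k$ redactions in expectation.

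Altogether, $N^\star\le T-k(1-\lambda^k)$. As $\alpha\to0$, $k(1-\lambda)$ tends to $e^{-5}/8$. So $k(1-\lambda^k)\ge c/(1-\lambda)$ for $\alpha\le c$, if $c>0$ is small enough. \hfill$\square$

\end{document}
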